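# Individual Alternative Paths and the Approximability of Min-Max Latency Routing

Claude

*Autonomous unpublished manuscript*

## Abstract

A road sign shows the same detour to every driver, whereas a navigation service can give each driver a different one. We formalize the second scenario as the *Individual Alternative Paths (IAP)* problem. All agents share one origin, one destination and one original route. Each agent is offered at most one alternative and uses it only if, under the resulting traffic, it takes at most $\gamma$ times as long as the original route, for a fixed $\gamma\ge1$. The goal is to minimize the overall travel time.

For cost functions that are polynomials of degree at most $p$ with non-negative coefficients, we determine the best polynomial-time approximation ratio up to constant factors as $p$ grows, assuming $\mathrm P\neq\mathrm{NP}$. It is $\Theta(\log p)$ if the alternatives must be disjoint from the original route, and $\Theta(p/\log p)$ if they may overlap with it. We also show that the ratio is $\Theta(\log p)$ for the classical problem of minimizing the maximum travel time of a single-commodity flow. This improves exponentially on the $\Theta(p/\log p)$ guarantee of Correa, Schulz and Stier-Moses.

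## 1 Introduction

Drivers who all take their fastest route can cause congestion that coordination would avoid. Bläsius et al. [3] call such coordination by recommendations *strategic routing*, and they give a framework for turning its scenarios into algorithmic problems. They study one of them, *Single Alternative Path (SAP)*, in which all agents on an original route receive the same suggestion. Their framework also names two features of navigation providers that SAP does not cover. A provider can make different suggestions to different agents, and it may want a short trip for as many of its customers as possible.

Both features lead to the same difficulty. The average travel time is a convex function of the traffic and is thus easy to minimize. A customer, however, judges the route that he or she receives. We therefore have to bound the travel time of every route that carries traffic, while the travel times themselves depend on the traffic. This constraint is not convex.

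One can avoid the difficulty by recommending the user equilibrium, in which nobody has a reason to complain. For polynomial cost functions of degree $p$, this loses at most the price of anarchy, which is $\Theta(p/\log p)$ [14]. But the equilibrium is what selfish drivers reach without any help. We ask whether an efficient algorithm can guarantee substantially more.

**Our Contribution.** In Section 2, we define the *Individual Alternative Paths (IAP)* problem. Like SAP, it has a 1-disjoint variant (1D-IAP) and a disjoint variant (D-IAP). We also recall the *Min-Max Latency (MML)* problem. All four problems have a single origin–destination pair and no limit on the number of different routes. For polynomials of degree at most $p$ with non-negative coefficients, and any fixed tolerance $\gamma\ge1$ of the agents, we prove the following bounds. The lower bounds hold for every sufficiently large fixed $p$.

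| Problem | Polynomial-time ratio | NP-hard ratio |
|---|---|---|
| MML | $(2+o(1))\ln p$ (Corollary 4) | $\Omega(\log p)$ (Corollary 13) |
| D-IAP | $(2+o(1))\ln p$ (Theorem 5) | $\Omega(\log p)$ (Theorem 14) |
| 1D-IAP, IAP | $O(p/\log p)$ (Theorem 6) | $\Omega(p/\log p)$ (Theorem 15) |

Thus disjoint alternatives allow an exponentially better guarantee than the equilibrium. With overlapping alternatives, its guarantee is optimal up to a constant factor unless $\mathrm P=\mathrm{NP}$.

Our main algorithm needs only efficiently computable, non-decreasing cost functions $\tau$ for which $x\tau(x)$ is convex. It routes a $1-\varepsilon$ fraction of the demand with a maximum travel time of $(2+o(1))\ln(1/\varepsilon)$ times the optimum for the full demand (Theorem 3). This is also optimal up to a constant factor unless $\mathrm P=\mathrm{NP}$. The algorithm solves a relaxation in which agents on the same edge may claim different travel times. Its analysis lets agents exchange the remainders of their routes, so that the true travel times have an exponential tail.

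**Related Work.** Correa, Schulz and Stier-Moses [6] show that MML is NP-hard already for linear cost functions, and that the equilibrium approximates it within the price of anarchy. To our knowledge, no better guarantee has been published for general polynomials of degree $p$. Liu et al. [12] delete the slowest $\varepsilon$ fraction from a system optimum and obtain the factor $1/\varepsilon$; see also [13]. Theorem 3 replaces this factor by its logarithm.

Roughgarden [15] considers a planner who closes roads, after which the agents settle in an equilibrium. There, the ratio $\Theta(p/\log p)$ cannot be improved unless $\mathrm P=\mathrm{NP}$. Böther et al. [4] extend SAP to several routes that are shown to all agents and give evolutionary heuristics. Jahn et al. [10] restrict the system optimum to routes that are short with respect to lengths fixed in advance. Basu et al. [2] compare actual travel times, as we do, and prove NP-hardness of finding the best approximately fair flows.

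Several of our tools are known. Time-expanded networks with one copy of an edge per load are due to Köhler, Langkau and Skutella [11], and the constraint that couples the copies follows Hall, Langkau and Skutella [9]. Both papers concern flows over time. For length-bounded flows with fixed lengths, see Baier [1]. Our reduction starts from a theorem of Chan [5] and uses expanders to reduce degrees, as is common for probabilistically checkable proofs [7].

## 2 Strategic Routing with Individual Suggestions

We follow the two steps proposed in [3].

### 2.1 Categorization

We can influence every agent on a given original route, each with a suggestion of its own. We cannot force anyone, so an agent returns to the original route if the suggestion turns out to be too slow. All other traffic stays as it is and is absorbed into the cost functions. The goal is a small overall travel time.

### 2.2 Problem Formalization

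**Flows and Costs.** Let $G=(V,E)$ be a directed graph with $n$ vertices and $m$ edges, let $s,t\in V$, and let $d>0$ be the demand. A *flow* $f$ assigns an amount $f(P)\ge0$ to each simple $st$-path $P$. It *uses* $P$ if $f(P)>0$. Its *value* is $|f|=\sum_Pf(P)$, and the *load* of an edge $e$ is $f(e)=\sum_{P\ni e}f(P)$. By Carathéodory's theorem, the same loads can be obtained with at most $m$ of the used paths.

Each edge has a cost function $\tau_e$. For a set of edges $P$, let $\ell_P(f)=\sum_{e\in P}\tau_e(f(e))$. The overall and the maximum travel time are
$$\mathcal C(f)=\sum_{e}f(e)\,\tau_e(f(e))\qquad\text{and}\qquad \mathcal L(f)=\max_{P:\,f(P)>0}\ell_P(f).$$

A cost function $\tau$ is *standard* if it is non-negative, non-decreasing, positive for $x>0$, exactly computable in polynomial time on rationals, and $x\tau(x)$ is convex. It has *degree $p$* if it is a non-zero polynomial of degree at most $p$ with non-negative rational coefficients. Such a function is standard and satisfies
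$$\tau(\sigma x)\le\sigma^p\,\tau(x)\qquad\text{for }\sigma\ge1.\tag{1}$$

**Level of Control.** Let $Q$ be the original route, which can be any simple $st$-path, and fix a rational *tolerance* $\gamma\ge1$. An agent who is offered $P$ takes it if $\ell_P<\gamma\ell_Q$, stays on $Q$ if $\ell_P>\gamma\ell_Q$, and is indifferent otherwise. In the terms of [3], this is the Quotient Model for the constant function $1/\gamma$, and $\gamma=1$ gives the User Equilibrium Model.

We call a flow $f$ of value $d$ *acceptable* if $\ell_P(f)\le\gamma\,\ell_Q(f)$ for every used path $P$. Every stable outcome of a set of offers is acceptable. Conversely, an acceptable flow is stable if each agent is offered its own path.

**Summary and Problem Variants.** IAP asks for an acceptable flow minimizing $\mathcal C$. In 1D-IAP, $P\setminus Q$ must be a single path for every used path $P\neq Q$. In D-IAP, every such $P$ must be edge-disjoint from $Q$. Finally, MML has no original route and asks for a flow of value $d$ minimizing $\mathcal L$.

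## 3 Algorithms for Individual Alternative Paths

Suppose that we average several flows in which all agents are fast. The result can contain slow agents, because a route may rely on edges that are nearly empty in its own flow and crowded in the others. Any convex relaxation has to allow such averages. We first show that the damage can be repaired for all but an exponentially small share of the agents.

### 3.1 Exchanging Routes

**Definition 1.** A *schedule* is a finite family of $st$-walks with positive weights, in which each traversal $o$ of an edge has a *claimed time* $a_o\ge0$. It has *horizon* $H>0$ if the claimed times on each walk sum to at most $H$. Let $w_o$ be the weight of the walk containing $o$. The *load* and the *mean time* of a traversed edge $e$ are
$$x_e=\sum_{o\text{ on }e}w_o\qquad\text{and}\qquad\lambda_e=\frac1{x_e}\sum_{o\text{ on }e}w_oa_o .$$
All other edges have load $0$.

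As an example, consider a road of $J$ edges on which new agents enter before each edge, doubling the traffic. Everyone claims time $1$ on their first edge and $0$ afterwards. The horizon is $1$, but each edge has mean time at least $1/2$. The earliest agents, a share of about $2^{-J}$, thus need time at least $J/2$. Up to constants, nothing worse can happen.

**Lemma 2.** *Consider a schedule of total weight $W$ and horizon $H$, and let $\kappa,\varepsilon\in(0,1)$. There is a flow of value at least $(1-\varepsilon)W$ with loads at most $x_e$ in which every used path $P$ satisfies*
$$\sum_{e\in P}\lambda_e\le\frac{2H}{\kappa}\,\ln\frac{8}{(1-\kappa)\varepsilon}.$$

*Proof.* Scale weights and times such that $W=1$ and $H=\kappa$, and delete the edges without load. Lengths always refer to $\lambda$. Subdividing all edges and splitting the claimed times evenly does not change the statement. We may therefore assume that all $\lambda_e\le1/2$ and that
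$$\kappa':=\kappa\cdot\exp(\max_e\lambda_e)\le(1+\kappa)/2 .$$

*Lanes.* We split each walk, of weight $w$ say, into copies called *lanes*. For each of its traversals $o$, there is a lane of weight $wa_o$ in which $o$, and nothing else, is *marked*. One more lane has no mark and gets the remaining weight. Lanes of weight $0$ are discarded. From now on, a traversal of an edge by a lane is called a *slot*, and $w_o$ is the weight of the lane of slot $o$.

The marked slots of $e$ have total weight $\mu_e=x_e\lambda_e$. Let $\pi_e=\mu_e/(x_e-\mu_e)$, and note that $\lambda_e\le\pi_e\le1$. The lanes with a mark carry at most a $\kappa$ fraction of each walk. Hence the unmarked slots of $e$ that lie on lanes with a mark have total weight at most
$$\kappa x_e-\mu_e\le\kappa\,(x_e-\mu_e).\tag{2}$$

*A random agent.* The agent starts on a lane chosen according to the weights. When it enters an edge $e$ in slot $o$, it leaves $e$ in a slot $o'$ chosen as follows.

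- If $o$ is marked, then $o'$ is an unmarked slot of $e$, chosen proportionally to weight. We call this a *climb*.
- If $o$ is unmarked, then with probability $\pi_e$ the slot $o'$ is a marked slot of $e$, chosen proportionally to weight. We call this a *drop*. Otherwise $o'=o$.

The agent then enters the slot that follows $o'$ on the lane of $o'$. If there is none, it has reached $t$ and stops. The transition probabilities satisfy
$$w_o\Pr[o\to o']=w_{o'}\Pr[o'\to o],\tag{3}$$
since both sides equal $w_ow_{o'}/(x_e-\mu_e)$ when exactly one of the two slots is marked.

We claim that each slot $o$ is entered at most $w_o$ times in expectation. This is clear for the first slot of a lane. If it holds for the first $k$ steps, then by (3) each slot $o'$ is left at most $w_{o'}$ times in expectation during these steps. This gives the claim for $k+1$ steps. Consequently, the agent stops almost surely and traverses $e$ at most $x_e$ times in expectation.

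After a drop, the agent has passed the only mark of its new lane. Thus *no climb occurs after a drop*. We cut the trip into three possibly empty parts. The *ascent* ends with the edge of the last climb, the *descent* begins with the edge of the first drop, and the *summit* lies between them. Let $X_\uparrow$, $X_\downarrow$ and $X_0$ be their respective lengths.

*The descent.* Suppose the agent has just left a marked slot $o$, and let $X$ be the length of the rest of its trip. Define
$$h_k(o)=\mathbb E\big[\exp(X)\cdot\mathbf 1\{\text{exactly $k$ more drops occur}\}\big],\qquad Z_k=\sum_{o\text{ marked}}w_oh_k(o).$$
Passing an edge $e$ without a drop contributes the factor $(1-\pi_e)\exp(\lambda_e)\le1$. Hence $h_0(o)\le1$ and $Z_0\le\kappa$. Distinguishing by the slot $u$ from which the next drop occurs, and writing $e$ for its edge, we get
$$h_{k+1}(o)\le\sum_{u\text{ after }o\text{ on its lane}}\pi_e\exp(\lambda_e)\sum_{o'\text{ marked on }e}\frac{w_{o'}}{\mu_e}\,h_k(o').$$
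We multiply by $w_o=w_u$ and sum over all marked $o$. Each $u$ occurs at most once and is an unmarked slot on a lane with a mark. By (2) and the definition of $\pi_e$, this yields $Z_{k+1}\le\kappa'Z_k$. Therefore $Z:=\sum_kZ_k\le\kappa/(1-\kappa')$.

*The summit.* Let $u$ be a slot or the end of a lane, and let $w_u$ be the weight of its lane. For an arrival of the agent at $u$, let $S$ be the length travelled since the last climb or drop, or since the start if there was none. For $S>y$, the agent must enter the shortest piece of the lane that ends just before $u$ and is longer than $y$. It must then stay on the lane throughout this piece, which has probability at most $\exp(-y)$. So there are at most $w_u\exp(-y)$ such arrivals in expectation. The expected sum of $\exp(S/2)$ over all arrivals at $u$ is thus at most
$$w_u\Big(1+\int_0^\infty\tfrac12\exp(y/2)\exp(-y)\,dy\Big)=2w_u .$$
The summit ends either at the end of a lane or with a drop from an unmarked slot. Summing over both possibilities gives
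$$\mathbb E\big[\exp(X_0/2+X_\downarrow)\big]\le2+2\,\frac{\kappa'}{\kappa}\,Z\le\frac2{1-\kappa'}\le\frac4{1-\kappa}.$$

*The ascent.* By (3), a complete trip has the same probability as its reversal has in the process with all lanes reversed. Reversal turns climbs into drops and vice versa. The same bound therefore holds for $\mathbb E[\exp(X_\uparrow+X_0/2)]$.

By Markov's inequality, the trip is longer than $y$ with probability at most $8\exp(-y/2)/(1-\kappa)$. We choose $y$ such that this equals $\varepsilon$, discard the longer trips, and erase the cycles from the others. The probabilities of the resulting paths form the desired flow. ∎

### 3.2 Minimizing the Maximum Travel Time

To apply Lemma 2, we need a schedule whose mean times are upper bounds on the true travel times. Convexity lets us enforce this with one linear constraint per edge. The algorithm returns a list of flows, which allows us to control both objectives at once.

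**Theorem 3.** *Let the cost functions be standard and let $1/\varepsilon\ge8$ be an integer. In time polynomial in the input size and $1/\varepsilon$, one can compute a list of flows of value $(1-\varepsilon)d$ with the following property. For every flow $f^*$ of value $d$, the list contains a flow $g$ with*
$$\mathcal C(g)\le\mathcal C(f^*)\qquad\text{and}\qquad\mathcal L(g)\le(2+o(1))\ln(1/\varepsilon)\cdot\mathcal L(f^*),$$
*where the $o(1)$ term depends only on $\varepsilon$ and vanishes as $\varepsilon\to0$.*

*Proof.* Assume that $f^*$ uses at most $m$ paths. Round their amounts down to multiples of $\omega=\varepsilon d/(2m)$. The resulting flow $f'$ has value at least $(1-\varepsilon/2)d$, and its positive loads lie in $Y=\{\omega,2\omega,\dots,d\}$.

Let $\theta$ be the largest cost of a used edge under $f'$. Set $\Delta=\varepsilon\theta/n$ and $r_e(y)=\lceil\tau_e(y)/\Delta\rceil$. Let $K$ be the maximum of $\sum_{e\in P}r_e(f'(e))$ over the paths used by $f'$. Then $K\Delta\le(1+\varepsilon)\mathcal L(f^*)$ and $K\le n^2/\varepsilon+n$. There are at most $m|Y|$ candidates for $\theta$, so we can try all pairs $(\theta,K)$, skipping those for which one of the steps below is infeasible. Consider the correct pair.

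We build an acyclic network with vertices $(v,i)$ for $v\in V$ and $0\le i\le K$. For every edge $e=(u,v)$ and every $y\in Y$, it has arcs of *type* $(e,y)$ from $(u,i)$ to $(v,i+r_e(y))$. We send at least $(1-\varepsilon/2)d$ units from $(s,0)$ to the copies of $t$. With $x_{e,y}$ denoting the total amount on arcs of type $(e,y)$, we solve the linear program
$$\text{minimize }\sum_{e,y}x_{e,y}\,\tau_e(y)\qquad\text{subject to}\qquad\sum_{y\in Y}\frac{x_{e,y}}y\le1\quad\text{for all }e\in E.$$
The flow $f'$ gives a feasible solution that uses only the types $(e,f'(e))$. Its objective value is $\mathcal C(f')\le\mathcal C(f^*)$.

A path decomposition of an optimal solution is a schedule in $G$ with horizon $K\Delta$, where an arc of type $(e,y)$ claims time $\tau_e(y)$. The load $x_e=\sum_y(x_{e,y}/y)\cdot y$ is a convex combination of $0$ and the elements of $Y$. As $x\tau_e(x)$ is convex,
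$$x_e\,\tau_e(x_e)\le\sum_y\frac{x_{e,y}}y\cdot y\,\tau_e(y)=x_e\lambda_e .$$
Hence $\tau_e(x_e)\le\lambda_e$ on all edges with load, and $\sum_ex_e\tau_e(x_e)\le\mathcal C(f^*)$.

We now fix the capacities $x_e$ and the lengths $\tau_e(x_e)$. We apply Lemma 2 with $\varepsilon/2$ in place of $\varepsilon$ and with $\kappa=1-1/\ln(1/\varepsilon)$. It shows that a flow of value $(1-\varepsilon)d$ fits into these capacities using only paths of length at most $B$, for an explicit rational $B=(2+o(1))\ln(1/\varepsilon)\,K\Delta$.

To find such a flow up to a factor $1+\varepsilon$ in length, we round the lengths up to multiples of $\varepsilon B/n$. We then solve a second linear program on the time-expanded network with horizon $(1+\varepsilon)B$, in which all copies of $e$ share the capacity $x_e$. Decomposing the solution and erasing cycles gives $g$. Since $g(e)\le x_e$, monotonicity yields $\mathcal L(g)\le(1+\varepsilon)B$ and $\mathcal C(g)\le\mathcal C(f^*)$. ∎

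For bounded degree, the missing agents can be added at almost no cost. From now on, $o(1)$ refers to $p\to\infty$.

**Corollary 4.** *For cost functions of degree $p$, one can compute, in time polynomial in the input size and $p$, a list of flows of value $d$ such that for every flow $f^*$ of value $d$, some $g$ in the list satisfies*
$$\mathcal C(g)\le(1+o(1))\,\mathcal C(f^*)\qquad\text{and}\qquad\mathcal L(g)\le(2+o(1))\ln p\cdot\mathcal L(f^*).$$
*In particular, MML can be approximated within $(2+o(1))\ln p$.*

*Proof.* We may assume $p\ge4$. Apply Theorem 3 with $1/\varepsilon=p\lceil\ln p\rceil$ and scale all flows by $1/(1-\varepsilon)$. By (1), both objectives grow by a factor of at most $(1-\varepsilon)^{-(p+1)}=1+o(1)$. ∎

### 3.3 Disjoint Alternatives

In D-IAP, the original route sets a deadline for all alternatives. The flow from Corollary 4 may miss this deadline, so we let its slowest agents return to $Q$. They do not lose by returning, and the other agents on $Q$ lose at most a logarithmic factor.

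**Theorem 5.** *For cost functions of degree $p$ and every $\gamma\ge1$, D-IAP can be approximated within $(2+o(1))\ln p$ in time polynomial in the input size and $p$.*

*Proof.* Write $\tau_Q(x)=\sum_{e\in Q}\tau_e(x)$. Let $f^*$ be a feasible solution, which we may assume to use at most $m$ alternatives, and let $T=\ell_Q(f^*)$. Take $\varepsilon$ as in Corollary 4. Scale $f^*$ by $1+\varepsilon$ and round its amounts down to multiples of $\omega=\varepsilon d/(m+1)$. The value is still at least $d$, and we remove multiples of $\omega$ until it equals $d$. Let $x$ be the amount left on $Q$.

We try all multiples of $\omega$ for $x$ and apply Corollary 4 to $G$ without the edges of $Q$, with demand $d-x$. If $x=d$, we take $g=0$. By (1), for the correct $x$, some $g$ in the list and some $\rho=(2+o(1))\ln p$, we have
$$\mathcal C(g)\le(1+o(1))\,\mathcal C(f^*),\quad\mathcal L(g)\le\rho\gamma T,\quad\tau_Q(x)\le\rho T,\quad xT\le(1+\varepsilon)\,\mathcal C(f^*).$$

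Sort the agents of $g$ by non-increasing travel time under $g$. Let $r(z)$ be the largest of these times after the first $z$ units are removed, with $r(|g|)=0$. Moving these units to $Q$ does not slow down any alternative. The result is therefore acceptable if
$$\gamma\,\tau_Q(x+z)\ge r(z).\tag{4}$$
This condition is monotone in $z$. Let $z_0$ be the infimum of the values satisfying it. If $z_0>0$, continuity of $\tau_Q$ gives $\gamma\tau_Q(x+z_0)\le r(z)\le\mathcal L(g)$ for all $z<z_0$. Whether or not $z_0>0$, we thus have
$$\tau_Q(x+z_0)\le\rho T\qquad\text{and}\qquad z_0\,\tau_Q(x+z_0)\le\int_0^{z_0}r(z)\,dz\le\mathcal C(g).$$
So for $z=z_0$, the agents on $Q$ have total cost at most $\rho xT+\mathcal C(g)$.

The derivative of $y\tau_Q(y)$ on $[0,d]$ is at most $(p+1)\tau_Q(d)$. Hence binary search finds in polynomial time a rational $z$ that satisfies (4) and raises this cost by at most $\mathcal C(g)$. The remaining agents cost at most $\mathcal C(g)$. The total is at most $\rho xT+3\,\mathcal C(g)\le(2+o(1))\ln p\cdot\mathcal C(f^*)$. We return the best of all the acceptable flows obtained in this way. ∎

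### 3.4 Overlapping Alternatives

For the other two variants, we use the known bound on the price of anarchy [14]. It states that every $\tau$ of degree $p$ and all $x,y\ge0$ satisfy
$$x\tau(x)\le\alpha_p\big(y\tau(y)+(x-y)\tau(x)\big),\qquad\alpha_p=\frac1{1-p(p+1)^{-(p+1)/p}}=\Theta\Big(\frac p{\log p}\Big).\tag{5}$$
Equilibria can be irrational, so we only have to make sure that an approximate one yields an exactly acceptable flow.

**Theorem 6.** *For cost functions of fixed degree $p$ and every $\gamma\ge1$, IAP and 1D-IAP can be approximated within $O(p/\log p)$ in polynomial time.*

*Proof.* Call a path *admissible* if the variant allows it. For 1D-IAP, similarly to [3], we take a copy of $Q$, a copy of $G$ without the edges of $Q$, and another copy of $Q$. At each vertex of $Q$, one may move on to the next copy. Every admissible path is the image of a path through these three copies. Conversely, every such image contains an admissible path. Either its prefix and suffix on $Q$ meet and cover $Q$, or we shorten the middle part to start at its last vertex on the prefix and end at its next vertex on the suffix. In both variants, minimizing a non-decreasing convex function of the loads over admissible flows is thus a convex program of polynomial size.

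Let $\tau'_e=\tau_e$ for $e\in Q$ and $\tau'_e=2\tau_e$ otherwise, and define $\ell'$ accordingly. By approximately minimizing the potential $\sum_e\int_0^{g(e)}\tau'_e$ with the ellipsoid method [8], we find an admissible flow $g$ of value $d$ on at most $m$ paths with
$$\sum_Pg(P)\Big(\ell'_P(g)-\min_{P'\text{ admissible}}\ell'_{P'}(g)\Big)\le\zeta.\tag{6}$$
For $\zeta\in(0,1)$, this takes time polynomial in the input size and $\log(1/\zeta)$. Indeed, the gradient of the potential is $2^{\mathrm{poly}}$-Lipschitz. If (6) fails, shifting flow to a shortest admissible path therefore lowers the potential by $\zeta^2/2^{\mathrm{poly}}$.

For every feasible $f^*$, (6) implies $\sum_e(g(e)-f^*(e))\,\tau'_e(g(e))\le\zeta$. With (5), we get $\mathcal C(g)\le\alpha_p(2\,\mathcal C(f^*)+\zeta)$.

Call a used path $P$ *bad* if $\ell_{P\setminus Q}(g)>\ell_{Q\setminus P}(g)$, and move all flow from the bad paths to $Q$. Loads on $Q$ do not decrease and the other loads do not increase. So every path that is still used is at most as slow as $Q$, and the result is acceptable. A bad path has $\ell'_P(g)-\ell'_Q(g)>\ell_{P\setminus Q}(g)$. By (6), it satisfies $g(P)\,\tau_e(g(P))\le\zeta$ for every $e\in P\setminus Q$. Finally, $\mathcal C(f^*)\ge2^{-\mathrm{poly}}$, since some edge has load at least $d/m$. For a suitable $\zeta=2^{-\mathrm{poly}}$, we thus have $\zeta\le\mathcal C(f^*)$, and the moved amount is so small that the cost grows by at most $\mathcal C(f^*)$. The ratio is at most $3\alpha_p+1$. ∎

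## 4 Complexity of IAP

We now show that all these ratios are optimal up to constant factors. The reduction imitates the road from Section 3.1 on which the traffic doubles $J$ times. Each of its edges becomes a bundle of parallel tracks, whose speeds depend on a labeling of variables. A good labeling makes a few tracks very fast, and the agents who have travelled longest can use them. If there is no good labeling, many bundles have no fast track at all.

### 4.1 Test Systems

We use the following theorem, which is the case of the Hadamard predicate in [5]. Constraints may be repeated.

**Theorem 7 (Chan [5]).** *Let $K+1\ge4$ be a power of two and let $\xi>0$. Consider Boolean variables partitioned into $K$ parts, and constraints that each involve one variable of every part and have exactly $K+1$ satisfying assignments. It is NP-hard to distinguish whether some assignment satisfies at least a $1-\xi$ fraction of the constraints, or every assignment satisfies at most a $(K+1)2^{-K}+\xi$ fraction.*

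We also use that, for some constant $\Delta_0$, one can construct in polynomial time $\Delta_0$-regular multigraphs of every size whose non-trivial normalized eigenvalues have absolute value at most $1/2$; see, e.g., [7].

Our tracks need many different speeds, so we combine instances of Theorem 7 of growing arity.

**Definition 8.** A *test system* has variables, partitioned into $\Lambda$ *layers*, with *labels* from $\{0,1\}^R$. Each *test* consists of one variable from every layer and $M$ *options*. An option assigns a label to each of the $\Lambda$ variables of the test.

Given a labeling of the variables, the *depth* of an option is the largest $r\le R$ such that, in every layer, it agrees with the labeling in the first $r$ bits. A test is *good* if, for every $r\le R$, at least a $2^{-16r^2}$ fraction of its options have depth at least $r$.

Given a set of *slow* labels for each variable, a test is *blocked* if each of its options assigns a slow label in at least $\Lambda/4$ layers.

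**Lemma 9.** *For every $R\ge1$ there are $M,\Lambda\le2^{O(R^2)}$ and $D\le2^{2^{O(R)}}$ such that, for every $\xi>0$, it is NP-hard to distinguish the following cases for test systems in which each variable occurs in at least one and at most $D$ tests.*

- *Yes: Under some labeling, at least a $1-\xi$ fraction of the tests are good.*
- *No: Whenever at least half of the labels of each variable are slow, at least half of the tests are blocked.*

*Proof.* For $1\le r\le R$, let $K_r=2^{4r+12}-1$. Let $M_r=\prod_{i\le r}(K_i+1)=2^{2r^2+14r}\le2^{16r^2}$. Using Theorem 7, we reduce one instance of SAT to instances $\Phi_1,\dots,\Phi_R$ of arities $K_1,\dots,K_R$. In the yes-case, a $1-\xi/R$ fraction of each $\Phi_r$ can be satisfied. In the no-case, at most a $2(K_r+1)2^{-K_r}$ fraction can. We delete variables that occur in no constraint.

*The product.* There is a layer for each $k=(k_1,\dots,k_R)$ with $1\le k_r\le K_r$. Its variables are the tuples $(v_1,\dots,v_R)$ with $v_r$ in part $k_r$ of $\Phi_r$. A test is a tuple $\Gamma=(\Gamma_1,\dots,\Gamma_R)$ of constraints, one from each instance. Its variable $v(\Gamma,k)$ in layer $k$ consists of the $k_r$-th variables of the $\Gamma_r$. Its $M=M_R$ options are the tuples $\sigma=(\sigma_1,\dots,\sigma_R)$ of satisfying assignments of the $\Gamma_r$. In layer $k$, the option $\sigma$ assigns the label $\sigma(k)=(\sigma_1(k_1),\dots,\sigma_R(k_R))$.

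In the yes-case, we label each tuple with the values of its entries. For at least a $1-\xi$ fraction of the tests, all $\Gamma_r$ are satisfied. In such a test, the options whose first $r$ entries are the true assignments have depth at least $r$. They form a $1/M_r$ fraction, so the test is good.

For the no-case, we claim the following. Give each variable $v$ a function $\varphi_v\colon\{0,1\}^R\to[0,1]$ with mean at least $1/2$. Then at least $3/4$ of the tests $\Gamma$ satisfy
$$\mathbb E_k\big[\varphi_{v(\Gamma,k)}(\sigma(k))\big]\ge3/8\qquad\text{for all options }\sigma.\tag{7}$$

Let $\varphi^r_v$ be the function of the first $r$ bits obtained by averaging $\varphi_v$ over the other bits. Let $S_r$ be the left-hand side of (7) with $\varphi^r$ in place of $\varphi$. It depends only on $\Gamma$ and $\sigma_1,\dots,\sigma_r$, and $S_0\ge1/2$.

Fix $r$, the constraints $\Gamma_i$ for $i\ne r$, and $\sigma_1,\dots,\sigma_{r-1}$. Write $K=K_r$ and $\delta=2^{-r-3}$. If $u_1,\dots,u_K$ are the variables of $\Gamma_r$, then
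$$S_{r-1}-S_r=\frac1K\sum_{j=1}^K\psi_{u_j}(\sigma_r(j)).$$
Here $\psi_u(b)$ is the average of $\varphi^{r-1}_v-\varphi^r_v$ over the indices $k_i$ with $i\neq r$, where $v$ has $u$ as its $r$-th entry and the $r$-th bit is $b$. The function $\psi_u$ does not depend on $\Gamma_r$. It satisfies $\psi_u(0)+\psi_u(1)=0$ and $|\psi_u|\le1/2$.

Set each variable $u$ of $\Phi_r$ independently to $b$ with probability $(1+\delta\psi_u(b))/2$. Suppose that $\Gamma_r$ has a satisfying assignment $\sigma_r$ with $S_{r-1}-S_r>\delta$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, the constraint $\Gamma_r$ is then satisfied with probability at least
$$2^{-K}\prod_j\big(1+\delta\psi_{u_j}(\sigma_r(j))\big)\ge2^{-K}\exp(\delta^2K/2)\ge2^{-K}\exp(16\cdot4^r).$$
As we are in the no-case, such constraints form at most a $2(K+1)\exp(-16\cdot4^r)$ fraction of $\Phi_r$.

We take a union bound over the $M_{r-1}$ choices of $\sigma_1,\dots,\sigma_{r-1}$ and over $r$. The fraction of tests in which $S_{r-1}-S_r>2^{-r-3}$ for some option and some $r$ is at most
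$$\sum_{r\ge1}2M_r\exp(-16\cdot4^r)\le\sum_{r\ge1}2\exp(-12\cdot4^r)<1/4 .$$
All other tests have $S_R\ge1/2-1/8$ for every option. This proves the claim.

*Bounding the occurrences.* Let $B=4^{R+5}$. For each variable $v$, put an expander $X_v$ on the set of tests containing $v$. The new layers are the pairs $(k,i)$ with $1\le i\le B$. The new variables are the triples $(v,\Gamma',i)$ with $\Gamma'\in X_v$.

There is a new test for each old test $\Gamma$ and each $\omega\in\{1,\dots,\Delta_0\}^B$. In layer $(k,i)$ it has the variable $(v,\Gamma^{(i)},i)$, where $v=v(\Gamma,k)$ and $\Gamma^{(i)}$ is the vertex of $X_v$ reached from $\Gamma$ by following the first $i$ entries of $\omega$. The option $\sigma$ assigns $\sigma(k)$ in all layers $(k,i)$. As $X_v$ is regular, each new variable occurs in exactly $D=\Delta_0^B$ tests. The yes-case is preserved by giving each triple the label of $v$.

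In the no-case, let slow labels be given. Define $\varphi_v(a)$ as the fraction of triples $(v,\Gamma',i)$ for which $a$ is slow. Its mean over $a$ is at least $1/2$. For a random new test, let $\hat\varphi_k(a)$ be the fraction of the layers $(k,i)$ in which $a$ is slow for the variable of the test. Conditioned on $v(\Gamma,k)=v$, the walk on $X_v$ is stationary. Hence $\hat\varphi_k(a)$ has mean $\varphi_v(a)$ and variance at most $B^{-2}\sum_{i,i'}2^{-|i-i'|}/4\le1/B$.

It follows that $\mathbb E_k\max_a|\hat\varphi_k(a)-\varphi_{v(\Gamma,k)}(a)|$ has expectation at most $2^R/\sqrt B=1/32$. So it is at most $1/8$ for at least $3/4$ of the new tests. At least half of the new tests satisfy both this bound and (7), and these tests are blocked. ∎

### 4.2 Hardness of Min-Max Latency

Let $p$ be a sufficiently large constant, and set
$$J=\lfloor\tfrac14\log_2p\rfloor,\qquad R=\lceil\sqrt{\log_2J}\,\rceil,\qquad\varepsilon=8^{-J}.$$
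Take a test system from Lemma 9 with $\xi=\varepsilon$, and let $N$ be its number of tests. Then $M,\Lambda\le J^{O(1)}$ and $D\le2^{o(J)}$. Further, let
$$\eta=R^2,\qquad c=2^{J+3}\eta\Lambda,\qquad q=c+\eta,\qquad\beta=\frac1{4J\Lambda}.$$
Note that $q\le p$. The network has three kinds of edges.

- A *capacity edge* of capacity $u$ has cost $\beta(x/u)^p$.
- A *plain edge* has cost $\beta(x/d_0)^p$, where $d_0$ is the total capacity of the edges leaving $s$.
- A *label edge* of level $j$ has cost $\big(x/(2^jq)\big)^q/\Lambda$.

**Chains.** Each test has its own *chain* with *hubs* $h_1,\dots,h_{J+1}$. *Level* $j$ of the chain consists of $M$ parallel *tracks* from $h_j$ to $h_{j+1}$, one for each option. A track alternates between $\Lambda+1$ capacity edges of capacity $2^jc$ and $\Lambda$ label edges of level $j$. Its $k$-th label edge *belongs to* $(v,a)$, where $v$ is the variable of the test in the $k$-th layer and $a$ is the label that the option assigns to $v$.

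We add capacity edges $(s,h_1)$ of capacity $2Mc$, $(s,h_j)$ of capacity $2^{j-1}Mc$ for $2\le j\le J$, and $(h_{J+1},t)$ of capacity $2^JMc$.

**Variable Gadgets.** A *link* of level $j$ from a vertex $w$ to a vertex $w'$ has two new vertices $w^-$ and $w^+$. It has plain edges $(w,w^-)$, $(w^+,w^-)$ and $(w^+,w')$, and capacity edges $(s,w^+)$ and $(w^-,t)$ of capacity $2^j\eta$. If both capacity edges are exactly full, the link delivers to $w'$ the same amount that it takes from $w$, although no agent can travel through it from $w$ to $w'$.

For labels $a$ and $a^*$, let $z(a,a^*)$ be the square of the length of their longest common prefix. Its mean over $a$ is at most $\sum_rr^22^{-r}=6$, and $Y=\sum_a(\eta-z(a,a^*))$ does not depend on $a^*$.

For each level $j$ and variable $v$, there is a *gadget*. It has two vertices $b$ and $b'$, with capacity edges $(s,b)$ and $(b',t)$ of capacity $2^jY$. For each label $a$, let $e_1,\dots,e_l$ be the label edges of level $j$ that belong to $(v,a)$. The *row* of $a$ consists of these edges and of links from $b$ to the tail of $e_1$, from the head of each $e_i$ to the tail of $e_{i+1}$, and from the head of $e_l$ to $b'$. If $l=0$, it is a single link from $b$ to $b'$. The vertices of the rows, including the ends of the label edges, count as part of the gadget.

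This completes the construction, which takes polynomial time for fixed $p$. Adding up the capacities gives $d_0\le N\cdot4^J\cdot J^{O(1)}$. The demand is $d=(1-\varepsilon)d_0$.

**Lemma 10.** *In the yes-case, there is a flow $f$ of value $d$ with $\mathcal L(f)\le40$.*

*Proof.* We first fill all capacity edges exactly. In the gadget of level $j$ for a variable with label $a^*$, we pass $2^j(\eta-z(a,a^*))$ units along the row of $a$. The agents doing so stay within the gadget and use at most one label edge and four other edges. Each track of level $j$ carries $2^jc$ further units from hub to hub. A label edge in the row of $a$ then has load $2^j(q-z(a,a^*))$ and cost at most $\exp(-z(a,a^*))/\Lambda$. Thus the label edges of a track whose option has depth $r$ cost at most $\exp(-r^2)$ in total.

Consider the chain of a good test. On each level, we assign the agents in order of their entry into the chain to the tracks in order of non-increasing depth. On level $j$, those who entered at level $j-i$ or earlier form a $2^{-i}$ fraction. Hence, $i$ levels after its entry, an agent is on a track of depth at least $\min\{R,\lfloor\sqrt i/4\rfloor\}$. Its time on label edges is at most
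$$J\exp(-R^2)+\sum_{r\ge0}16(2r+1)\exp(-r^2)\le37 .$$
The at most $4J\Lambda$ other edges add at most $1$.

Finally, we delete the agents in the chains of the other tests, which removes at most $\varepsilon d_0$ units, and scale the flow down to value $d$. ∎

**Lemma 11.** *In the no-case, every flow $f$ of value at least $(1-\varepsilon)d$ has $\mathcal L(f)\ge\exp(-17)J/16$.*

*Proof.* We may assume $\mathcal L(f)\le J$. Then no capacity edge has a load above $1+\varepsilon$ times its capacity, because $\beta(1+\varepsilon)^p\ge\beta p\varepsilon\ge\beta2^J>J$.

*Almost all capacity edges are nearly full.* The *deviation* of a capacity edge is the absolute difference between its load and its capacity. We order the vertices in groups. First comes $s$, then all hubs $h_1$, then the gadgets of level $1$ layer by layer, then all hubs $h_2$, and so on, ending with $t$. Plain edges and label edges stay within a group, and capacity edges lead to later groups. Every group other than $s$ and $t$ has equal incoming and outgoing capacity.

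Each of the $J^{O(1)}$ cuts between consecutive groups thus has capacity $d_0$ and no backward edge. It carries $|f|\ge(1-2\varepsilon)d_0$, so its deviations sum to at most $4\varepsilon d_0$. The total deviation in the network is therefore at most $N\,2^{-J}J^{O(1)}$.

Call a gadget *tight* if the deviations of its incident capacity edges sum to at most $1$. Call a chain tight if it meets only tight gadgets. An edge is incident to at most two gadgets, and a gadget meets at most $D\le2^{o(J)}$ chains. For large $J$, fewer than $N/3$ chains are not tight.

*Tight gadgets have many slow labels.* Consider a tight gadget of level $j$, and let $2^jy(a)$ be the amount sent from $b$ into the row of $a$. Then $\sum_ay(a)\ge Y-1$. Moreover $y(a)\le\eta+1$, since this amount must leave through the edge $(w^-,t)$ of the first link. So the numbers $\hat z(a)=\eta+1-y(a)$ are non-negative and have mean at most $8$.

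Apply flow conservation to the set consisting of the new vertices of the first $i$ links of the row, the ends of $e_1,\dots,e_{i-1}$, and the tail of $e_i$. Apart from capacity edges, only the edge from $b$ enters this set and only $e_i$ leaves it. The incoming capacity exceeds the outgoing capacity by $2^jc$. Therefore
$$f(e_i)\ge2^jy(a)+2^jc-1\ge2^j\big(q-\hat z(a)\big).$$
Declare $a$ slow if $\hat z(a)\le16$. At least half of the labels are slow, and their label edges cost at least $(1-16/q)^q/\Lambda\ge\exp(-17)/\Lambda$. In gadgets that are not tight, we declare all labels slow.

*Some agent is slow.* By Lemma 9, on each level at least half of the tests are blocked with respect to the slow labels of that level. By averaging, at least $N/3$ tests are blocked on at least $J/4$ levels. One of them has a tight chain.

In this chain, at least $M(2c-1)\ge Mc$ units leave $h_1$. Before $h_{J+1}$, an agent can leave the chain only from the head of a label edge into a link, and it must then take the edge $(w^-,t)$. The total amount leaving in this way is at most
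$$\sum_{j=1}^JM\Lambda\,(1+\varepsilon)\,2^j\eta\le2^{J+2}M\Lambda\eta=Mc/2 .$$
So some used path runs through all $J$ levels of the chain. On each blocked level it passes at least $\Lambda/4$ label edges of slow labels, which proves the lemma. ∎

We divide all cost functions by $40$ and note that $\varepsilon\ge p^{-3/4}$. Lemmas 9–11 then give the following theorem.

**Theorem 12.** *There is a constant $c_0>0$ such that, for every sufficiently large $p$, it is NP-hard to distinguish the following cases for cost functions of degree $p$.*

- *Some flow $f$ of value $d$ has $\mathcal L(f)\le1$.*
- *Every flow $f$ of value at least $(1-p^{-3/4})d$ has $\mathcal L(f)\ge c_0\ln p$.*

*This holds even if the graph is acyclic, every cost function is a monomial, and only two exponents occur.*

**Corollary 13.** *For every sufficiently large $p$, approximating MML with cost functions of degree $p$ within a factor below $c_0\ln p$ is NP-hard. For standard cost functions and every sufficiently small fixed $\varepsilon>0$, routing a $1-\varepsilon$ fraction of the demand within a factor $\Omega(\log(1/\varepsilon))$ of the optimal maximum travel time for the full demand is NP-hard.*

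*Proof.* The first claim is immediate. For the second, take $p=\lfloor\varepsilon^{-4/3}\rfloor$. ∎

### 4.3 Adding the Original Route

In an acceptable flow, a single slow alternative requires a slow original route. We use this to turn the gap in the maximum travel time into a gap in the overall travel time.

**Theorem 14.** *For every fixed $\gamma\ge1$ and every sufficiently large $p$, approximating D-IAP with cost functions of degree $p$ within a factor below $(c_0/2)\ln p$ is NP-hard.*

*Proof.* Take a network $H$ with demand $d$ from Theorem 12. Add a new edge $Q=(s,t)$ with cost $\tau_Q(x)=\big(x/(\gamma d)\big)^p/\gamma$, and raise the demand to $(1+\gamma)d$. In the yes-case, sending $\gamma d$ units over $Q$ and $d$ units through $H$ is acceptable and costs at most $2d$.

In the no-case, consider an acceptable flow with $x$ units on $Q$. If $H$ carries at least $(1-p^{-3/4})d$ units, then acceptability implies $\gamma\tau_Q(x)\ge c_0\ln p$. Otherwise $x\ge(\gamma+p^{-3/4})d$, and $\gamma\tau_Q(x)\ge p^{1/4}/\gamma\ge c_0\ln p$. As $c_0\ln p\ge1$, we have $x\ge\gamma d$ in both cases. The overall travel time is thus at least $d\,c_0\ln p$. ∎

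With overlaps, the effect is much stronger. The only way to slow down the original route may be to congest an edge that almost all agents use, and that would otherwise cost them almost nothing.

**Theorem 15.** *For every fixed $\gamma\ge1$ there is a constant $c_1>0$ such that, for every sufficiently large $p$, approximating IAP or 1D-IAP with cost functions of degree $p$ within $c_1p/\ln p$ is NP-hard.*

*Proof.* Fix a constant $p_0$ for which Theorem 12 holds and $c_0\ln p_0\ge2$. Let $\varepsilon_0=p_0^{-3/4}$, and take the network $H$ with demand $d$ for degree $p_0$. For large $p\ge p_0$, let $K=\lfloor\varepsilon_0p/(2\gamma\ln p)\rfloor\ge1$.

We add a new vertex $u$ and the original route $Q=(s,u,t)$, with costs
$$\tau_{(s,u)}(x)=\frac1{\gamma K}\Big(\frac x{\gamma Kd}\Big)^p\qquad\text{and}\qquad\tau_{(u,t)}(x)=\frac1\gamma .$$
We also add a bypass from $u$ to $t$ through another new vertex, with constant total cost $1/(\gamma K)$. The demand is $(\gamma K+1)d$. Every alternative is 1-disjoint, so IAP and 1D-IAP coincide on this instance.

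In the yes-case, we send $d$ units through $H$ and all others over $(s,u)$ and the bypass. Their travel times are at most $1$ and $2/(\gamma K)$, respectively, while $\gamma\ell_Q=1+1/K$. This flow is acceptable and costs at most $3d$.

In the no-case, let $x$ be the load of $(s,u)$ in an acceptable flow. If $H$ carries at least $(1-\varepsilon_0)d$ units, then $\gamma\ell_Q\ge2$ and hence $\gamma\tau_{(s,u)}(x)\ge1$. Otherwise $x\ge(\gamma K+\varepsilon_0)d$, and
$$\gamma\,\tau_{(s,u)}(x)\ge\frac1K\exp\Big(\frac{\varepsilon_0p}{2\gamma K}\Big)\ge\frac pK\ge1 .$$
In both cases $x\ge\gamma Kd$, so the edge $(s,u)$ alone contributes at least $Kd$. The gap is at least $K/3$. ∎

## 5 Conclusion

For one origin–destination pair and cost functions of large degree $p$, we determined up to constant factors how well individual route suggestions can be optimized in polynomial time, assuming $\mathrm P\ne\mathrm{NP}$. The ratio is $\Theta(\log p)$ for the maximum travel time and for disjoint alternatives. It is $\Theta(p/\log p)$ once alternatives may share an edge with the original route.

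These results are asymptotic. Our algorithms do not improve on the guarantee of the equilibrium for the degrees $2$ and $4$ that are common in traffic models, and the constant $c_0$ is very small. The lower bounds use two different non-zero exponents, and they do not require the original route to be a shortest path. It would be interesting to find the right constant in front of $\ln p$, and to see whether planar networks admit a constant ratio. Finally, we assumed that all agents have the same fixed tolerance. Extending the bounds to the other psychological models of [3] remains open.
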